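# A short proof of weighted weak convergence for the sequential tail empirical process of heteroscedastic time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We simplify the proof of the weighted limit theorem of Jennessen and Bücher (Extremes 27, 163–184, 2024). We assume β-mixing, a second moment bound for exceedance counts, a Hölder continuous scedasis function and a bias condition. Then the weighted sequential tail empirical process is asymptotically tight and asymptotically equivalent to its simple version. It therefore converges weakly exactly when its finite-dimensional distributions do, which the original proof also takes as an input. All weights $x^\mu$ with $0\le\mu<1/2$ are treated at once, under a weaker condition on the block length, and the only maximal inequality quoted is Doob's. An example shows that the previously stated formula for the limiting covariance requires an additional assumption.

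**Keywords** Sequential tail empirical process · Weighted weak convergence · Heteroscedastic extremes · Monotone processes

**AMS 2000 Subject Classifications** 62G32 · 60F17 · 62M10

## 1 Introduction

Extremes recorded over time often arrive in clusters, and their frequency may drift. The model of Einmahl et al. (2016), in the time series version of Bücher and Jennessen (2022), accommodates both features. Inference in this model rests on the sequential tail empirical process (STEP) $\mathbb F_n$. Statistics that are sensitive to the very largest observations, such as the Hill estimator, call for convergence of $\mathbb F_n/q$, where the weight $q$ vanishes at the origin.

Jennessen and Bücher (2024) treated $q(x)=x^\mu$, building on Drees (2000) and Shao and Yu (1996). They start from the unweighted functional limit theorem and split the dyadic scales near zero into two regimes. One regime is discretized on grids depending on $n$ and handled by the inequalities of Rosenthal and Móricz (1982). Ottaviani's inequality then gives uniformity in time. The discretization produces error terms that impose extra restrictions on the block length, especially for $\mu>1/4$.

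Our proof rests on one observation. The number of exceedances in a block is monotone in the threshold, so it is an average of functions with a single jump. After symmetrizing and sorting the jumps, a supremum over thresholds becomes a maximum of partial sums of independent variables, to which Doob's inequality applies. The resulting bound has the right order at every scale, so no regimes or $n$-dependent grids are needed. It also yields equicontinuity away from zero, so the tightness part of the unweighted theorem need not be quoted.

The ingredients are classical. Symmetrizing and sorting is a familiar device for weighted empirical distribution functions (Marcus and Zinn, 1984), and writing monotone functions as mixtures of indicators is standard. Moment bounds for sums of monotone processes are also available through entropy methods; see Pollard (1990) and van der Vaart and Wellner (1996, Section 2.11). In extreme value theory, Drees and Rootzén (2010) and Kulik et al. (2019) exploit linear ordering by such methods. From Jennessen and Bücher (2024) and its predecessors we retain the coupling of alternate blocks, the dyadic decomposition and the comparison of thresholds. Our contribution is the short route obtained by combining these ideas.

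Section 2 lists the assumptions and Section 3 states the result. Section 4 contains a caveat about the limiting covariance, on which the proof does not depend. The proof is in Section 5.

Limits refer to $n\to\infty$ unless indicated otherwise. The arrow $\rightsquigarrow$ denotes weak convergence, and outer probabilities are used where necessary.

## 2 Model assumptions

The observations $X_1^{(n)},\dots,X_n^{(n)}$ have continuous distribution functions $F_{n,1},\dots,F_{n,n}$ with a common right endpoint $x^*$. There is a continuous distribution function $F$, with the same right endpoint and strictly increasing on its support, such that
$$\lim_{x\uparrow x^*}\frac{1-F_{n,i}(x)}{1-F(x)}=c(i/n).$$
The scedasis function $c$ is a positive, continuous probability density on $[0,1]$. The variables $U_i=F_{n,i}(X_i^{(n)})$ form a stretch of a strictly stationary sequence whose law does not depend on $n$. Its β-mixing coefficients are denoted by $\beta(\cdot)$.

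Put $C(s)=\int_0^sc(t)\,dt$, and let $V$ be the generalized inverse of $1/(1-F)$. For integers $k=k_n\to\infty$ with $k=o(n)$, the simple STEP and the STEP are
$$\mathbb S_n(s,x)=\frac1{\sqrt k}\sum_{i\le ns}\mathbf 1\{U_i>1-\tfrac kn c(\tfrac in)x\}-\sqrt k\,xC(s),$$
$$\mathbb F_n(s,x)=\frac1{\sqrt k}\sum_{i\le ns}\mathbf 1\{X_i^{(n)}>V(\tfrac n{kx})\}-\sqrt k\,xC(s).$$
We fix $L\ge1$ and consider both on $T=[0,1]\times[0,L]$. All processes, weighted or not, are set to zero at $x=0$. The labels below match those of Jennessen and Bücher (2024).

**(B0) Model.** The assumptions above hold.

**(B2) Smoothness.** The function $c$ is Hölder continuous of order $1/2$.

**(B3′) Mixing.** There are positive integers $r=r_n$ with $r=o(\sqrt k)$ and $(n/r)\beta(r)\to0$.

**(B5) Second moments.** There is a constant $K$ such that, for large $n$, all $j\le\lfloor n/r\rfloor$ and all $0\le x\le y\le1+L\|c\|_\infty$,
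$$\mathrm E\Big[\Big(\sum_{i=(j-1)r+1}^{jr}\mathbf 1\{1-\tfrac kn c(\tfrac in)y<U_i\le1-\tfrac kn c(\tfrac in)x\}\Big)^2\Big]\le K\frac{rk}n(y-x).$$

**(B6) Second order.** For some positive, eventually decreasing function $A$ with limit zero at infinity,
$$\sup_n\max_{i\le n}\Big|\frac{1-F_{n,i}(x)}{1-F(x)}-c(\tfrac in)\Big|=O\Big(A\Big(\frac1{1-F(x)}\Big)\Big),\qquad x\uparrow x^*.$$

Jennessen and Bücher (2024) assume more. Their (B1) asks that $(1/(1-U_t))_t$ be regularly varying, with tail process $(Y_t)_t$. Their (B4) asks that the number of $i\le r$ with $U_i>1-\frac kn(1+L\|c\|_\infty)$ have a moment of some order greater than two that is $O(rk/n)$. Their (B3) includes $r=o(k^{1/2}\log^{-5/2}k)$ and $(n/r)\beta(\ell_n)\to0$ for some $\ell_n<r$, and hence implies (B3′).

## 3 Weighted weak convergence of the STEP

We first recall the earlier statements. Proposition 6.1 of Bücher and Jennessen (2022), restated as Proposition 3.1 of Jennessen and Bücher (2024), asserts under (B0)–(B5) that $\mathbb S_n$ converges in $\ell^\infty(T)$ to a tight centered Gaussian process $\mathbb S$. The covariance is given there as
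$$C(s\wedge s')\Big[d_0(x,x')+\sum_{h\ge1}\{d_h(x,x')+d_h(x',x)\}\Big],\qquad d_h(x,x')=\mathrm P\big(Y_0>\tfrac1x,\,Y_h>\tfrac1{x'}\big).\tag{3.1}$$

The main result of Jennessen and Bücher (2024), their Proposition 3.4, builds on this. It states that $(\mathbb F_n-\mathbb S_n)/x^\mu\to0$ uniformly in probability and that $\mathbb F_n/x^\mu\rightsquigarrow\mathbb S/x^\mu$, for $0\le\mu<1/2$. It assumes (B0)–(B6), with (B4) and (B5) for some $L'>L$, and the bias condition in the theorem below. For $\mu>1/4$ it also assumes $r=o(k^{(3-6\mu)/(4-4\mu)})$.

**Theorem 3.1** *Assume (B0), (B2), (B3′), (B5), (B6) and $\sqrt k\,A(n/(Lk))\to0$. Let $q:(0,L]\to(0,\infty)$ be continuous and non-decreasing with $\int_0^Lq(x)^{-2}dx<\infty$. Then:*

*(a) $\sup_{(s,x)\in T}|\mathbb F_n(s,x)-\mathbb S_n(s,x)|/q(x)=o_P(1)$.*

*(b) The sequences $\mathbb S_n/q$ and $\mathbb F_n/q$ are asymptotically tight in $\ell^\infty(T)$.*

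*(c) If the finite-dimensional distributions of $\mathbb S_n$ converge to those of a process $\mathbb S$, then $\mathbb S/q$ has a tight version, and*
$$\mathbb S_n/q\rightsquigarrow\mathbb S/q,\qquad\mathbb F_n/q\rightsquigarrow\mathbb S/q\qquad\text{in }\ell^\infty(T).$$

The condition on $q$, familiar from Pyke and Shorack (1968), holds for $q(x)=x^\mu$ whenever $0\le\mu<1/2$. Thus (a) is the first assertion of Proposition 3.4, under weaker assumptions. The premise of (c) is exactly what the first line of the original proof imports from the unweighted theorem. From that same input, (c) gives the second assertion of Proposition 3.4, as well as its counterpart for $\mathbb S_n$, Proposition 3.3. By (a), the premise is also necessary for either convergence in (c).

## 4 A caveat on the limiting covariance

We have kept finite-dimensional convergence explicit in Theorem 3.1 because formula (3.1) does not follow from (B0)–(B6) alone. The tail process cannot detect dependence at lags that grow with the threshold. Drees and Rootzén (2016) discuss a related issue.

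**Example 4.1** Let $\xi$ be standard Pareto and $D=\lceil\log\xi\rceil$. Let $e_1,e_2,\dots$ be independent uniform variables on $(0,1)$, independent of $\xi$. Concatenate independent copies of the word $(\xi,e_1,\dots,e_D,\xi)$, and let $(X_t)_t$ be the stationary version of this regenerative sequence. Take $X_i^{(n)}=X_i$, with marginal distribution function $F$, and
$$c\equiv1,\quad A(t)=1/t,\quad k=\lfloor\sqrt n\rfloor,\quad r=\lfloor\log^3n\rfloor,\quad\ell_n=\lfloor\log^2n\rfloor.$$
Conditions (B0), (B2) and (B6) are immediate. The word length is aperiodic with geometric tails, so the sequence is geometrically β-mixing and all rate conditions hold.

Let $\lambda=\mathrm E[D+2]$. For $B\subset(1,\infty)$ we have $p:=\mathrm P(X_0\in B)=2\mathrm P(\xi\in B)/\lambda$. Consider the number of visits to $B$ at times $1,\dots,r$. The word covering time $0$ contributes at most two visits, with mean at most $rp$. Later words contribute at most twice a $\mathrm{Bin}(r,\lambda p/2)$ variable. The third moment is therefore $O(rp)$ for $rp\le1$, which gives (B4) and (B5).

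For $h\ge1$ and $x>e^h$, two exceedances of $x$ at lag $h$ belong to different words. Hence $\mathrm P(X_h>x\mid X_0>x)\le h/x$. So (B1) holds with $Y_h=0$, and (3.1) assigns variance $1$ to $\mathbb S(1,1)$.

However, the sample contains $n/\lambda+O_P(\sqrt n)$ words. The number of exceedances of $V(n/k)$ is thus twice a $\mathrm{Bin}(\lfloor n/\lambda\rfloor,\lambda k/(2n))$ variable, up to $O_P(1)$. It follows that $\mathbb S_n(1,1)=\mathbb F_n(1,1)\rightsquigarrow\mathcal N(0,2)$.

The identification of the limit through (3.1), which Proposition 3.4 inherits from the unweighted theorem, therefore needs a further assumption. The usual choice is an anticlustering condition; see Kulik et al. (2019). We neither use nor claim (3.1). Theorem 3.1(c) applies whatever the finite-dimensional limit is.

## 5 Proofs

Throughout, $n$ is sufficiently large. Let $m=\lceil n/r\rceil$ and $J_j=\{i\le n:(j-1)r<i\le jr\}$ for $j=1,\dots,m$. For $(s,x)\in[0,1]\times[0,L+1]$, put
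$$G_j(x)=\frac1{\sqrt k}\sum_{i\in J_j}\mathbf 1\{U_i>1-\tfrac kn c(\tfrac in)x\},\qquad\mathbb Z_n(s,x)=\sum_{j\le sm}\{G_j(x)-\mathrm EG_j(x)\}.$$
Write $M_n(y)=\sup_{s\le1,\,x\le y}|\mathbb Z_n(s,x)|$ and, for $0<\eta\le1$,
$$\omega_n(\eta)=\sup_{|s-s'|\vee|x-x'|\le\eta}|\mathbb Z_n(s,x)-\mathbb Z_n(s',x')|,\qquad R_n(\eta)=\sup_{0<x\le\eta}\frac{M_n(2x)}{q(x)}.$$
These suprema are measurable by left-continuity in $x$.

**Proof of Theorem 3.1** We enclose both processes between values of $\mathbb Z_n$ and then apply Lemma 5.1 below.

Let $\delta_n=\kappa A(n/(Lk))$ and $x_\pm=(1\pm\delta_n)x$. Recall that $1-F(V(t))=1/t$, that $\min c>0$ and that $A$ is eventually decreasing. For a large enough constant $\kappa$, Condition (B6) therefore gives
$$\tfrac kn c(\tfrac in)x_-<1-F_{n,i}\big(V(\tfrac n{kx})\big)<\tfrac kn c(\tfrac in)x_+,\qquad i\le n,\quad0<x\le L.$$
Now $U_i>F_{n,i}(v)$ implies $X_i^{(n)}>v$, which implies $U_i\ge F_{n,i}(v)$. So the $i$th indicator in $\mathbb F_n$ at level $x$ lies between the $i$th indicators in $\mathbb S_n$ at levels $x_-$ and $x_+$.

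Put $s_-=\lfloor ns/r\rfloor/m$ and $s_+=\lceil ns/r\rceil/m$, so that $|s_\pm-s|\le2/m$. With $\mathbb W_n$ denoting either $\mathbb S_n$ or $\mathbb F_n$, we obtain
$$\sum_{j\le s_-m}G_j(x_-)\le\mathbb W_n(s,x)+\sqrt k\,xC(s)\le\sum_{j\le s_+m}G_j(x_+).$$
By (B2), the outer sums have expectations $\sqrt k\,x(1\pm\delta_n)\{C(s)+O(n^{-1/2}+r/n)\}$, uniformly on $T$. Since $\sqrt k\delta_n$, $\sqrt{k/n}$ and $r\sqrt k/n$ tend to zero, there are constants $a_n\to0$ with
$$\mathbb Z_n(s_-,x_-)-a_nx\le\mathbb W_n(s,x)\le\mathbb Z_n(s_+,x_+)+a_nx,\qquad(s,x)\in T.$$
The function $x/q(x)$ is bounded, because $x/q(x)^2\le\int_0^Lq^{-2}$. By Lemma 5.1 and $x_\pm\le2x$, respectively, it follows that
$$\sup_T|\mathbb W_n-\mathbb Z_n|\le\omega_n(2/m+L\delta_n)+La_n=o_P(1),\tag{5.1}$$
$$\sup_{s\le1,\,0<x\le\eta}|\mathbb W_n(s,x)|/q(x)\le R_n(\eta)+O(a_n).\tag{5.2}$$

The supremum in (a) is thus at most $2R_n(\eta)+O(a_n)+o_P(1)/q(\eta)$. Letting $n\to\infty$ and then $\eta\downarrow0$ proves (a), by Lemma 5.1.

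By (5.1) and Lemma 5.1, $\mathbb W_n$ is asymptotically uniformly equicontinuous in probability. As it vanishes at $x=0$, this also gives $\sup_T|\mathbb W_n|=O_P(1)$. Both properties pass to $\mathbb W_n/q$ on $\{x\ge\eta/2\}$, where $1/q$ is bounded and uniformly continuous. On $\{x\le\eta\}$, the process $\mathbb W_n/q$ is uniformly small for small $\eta$, by (5.2) and Lemma 5.1. Hence $\mathbb W_n/q$ has both properties on all of $T$.

These two properties imply asymptotic tightness, and asymptotic tightness together with convergence of the marginals implies weak convergence to a tight limit (van der Vaart and Wellner, 1996, Theorems 1.5.7 and 1.5.4). This proves (b) and (c). ∎

**Lemma 5.1** *Under the assumptions of Theorem 3.1, for every $\varepsilon>0$,*
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathrm P\{\omega_n(\eta)+R_n(\eta)>\varepsilon\}=0.$$

**Proof** Since $\|c\|_\infty\ge1$, Condition (B5) covers $0\le x\le y\le L+1$. For complete blocks it gives $\mathrm E\{G_j(y)-G_j(x)\}^2\le K(r/n)(y-x)$. For an incomplete last block, $0\le G_m\le r/\sqrt k$ gives the bound $\|c\|_\infty(r^2/n)(y-x)$, and $r^2/n\to0$. Hence, uniformly in $0\le s\le t\le1$ and $x\le y$,
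$$\sum_{sm<j\le tm}\mathrm E\{G_j(y)-G_j(x)\}^2\le\{K(t-s)+o(1)\}(y-x).\tag{5.3}$$

Both $\omega_n$ and $R_n$ are subadditive in $\mathbb Z_n$. We may therefore treat odd and even $j$ separately, setting the other $G_j$ to zero. The remaining blocks are separated by gaps of length $r$, so their joint law is within total variation distance $m\beta(r)=o(1)$ of the product of their laws (Eberlein, 1984). Thus we may assume that the $G_j$ are independent, and (5.3) remains valid.

*The weighted term.* Lemma 5.2 below and (5.3) give $\mathrm EM_n(y)^2\le K'y$ for all $y\le L+1$, where $K'=64(K+1)$. Splitting $(0,\eta]$ into dyadic intervals and using the monotonicity of $q$, we get
$$\mathrm ER_n(\eta)^2\le\sum_{h\ge0}\frac{K'\,2^{1-h}\eta}{q(2^{-h-1}\eta)^2}\le8K'\int_0^\eta\frac{dx}{q(x)^2}.$$
The right-hand side tends to zero as $\eta\downarrow0$.

*The modulus.* Fix $N\in\mathbb N$, and let $s_a=a/N$ and $x_a=a(L+1)/N$. For $a=0,\dots,N-1$, put
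$$\Delta_a=\sup_{s\le1,\ x_a\le x\le x_{a+1}}|\mathbb Z_n(s,x)-\mathbb Z_n(s,x_a)|,\qquad\Delta_a'=\sup_{s_a\le s\le s_{a+1},\ x\le L+1}|\mathbb Z_n(s,x)-\mathbb Z_n(s_a,x)|.$$
A change of at most $1/N$ in one coordinate involves at most two adjacent strips, so $\omega_n(1/N)\le3\max_a\Delta_a+3\max_a\Delta_a'$.

Lemma 5.2 applies to $\Delta_a$ with the processes $G_j(\cdot)-G_j(x_a)$ on $[x_a,x_{a+1}]$. It applies to $\Delta'_a$ with the processes $G_j$, $s_am<j\le s_{a+1}m$. In both cases $\rho=r/\sqrt k\to0$, and $v\le K(L+1)/N+o(1)$ by (5.3). Summing the $2N$ fourth moments yields
$$\limsup_{n\to\infty}\mathrm E\,\omega_n(1/N)^4\le6^4\cdot2N\cdot8^4\cdot3\{K(L+1)/N\}^2=O(1/N).$$
Markov's inequality completes the proof. ∎

**Lemma 5.2** *Let $H_1,\dots,H_m$ be independent processes on $[a,b]$ with non-decreasing, left-continuous paths, $H_j(a)=0$ and $H_j(b)\le\rho$ for a constant $\rho$. Put $v=\sum_j\mathrm E[H_j(b)^2]$ and*
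$$M=\max_{l\le m}\sup_{x\in[a,b]}\Big|\sum_{j\le l}\{H_j(x)-\mathrm EH_j(x)\}\Big|.$$
*Then $\mathrm EM^2\le64v$ and $\mathrm EM^4\le8^4(3v^2+\rho^2v)$.*

**Proof** Let $p\in\{2,4\}$. Doob's inequality gives $\|\max_{l\le m}D_l\|_p\le2\|D_m\|_p$ for every non-negative submartingale $(D_l)$. The variables $D_l=\sup_x|\sum_{j\le l}\{H_j(x)-\mathrm EH_j(x)\}|$ form one, being countable suprema of absolute values of martingales.

Let $(H_j')$ be an independent copy of $(H_j)$, and let $(\epsilon_j)$ be independent symmetric signs, independent of both. By Doob's and Jensen's inequalities and the symmetry of $H_j-H_j'$,
$$\|M\|_p\le2\Big\|\sup_x\Big|\sum_j\epsilon_j\{H_j(x)-H'_j(x)\}\Big|\Big\|_p\le4\Big\|\sup_x\Big|\sum_j\epsilon_jH_j(x)\Big|\Big\|_p.\tag{5.4}$$

If $H_j(b)>0$, then $H_j/H_j(b)$ is a left-continuous distribution function. Given $H=(H_j)_j$, and independently of the signs, draw $\tau_j$ from this distribution. Put $\tau_j=a$ if $H_j(b)=0$. For a block count, this amounts to choosing one of the block's exceedances at random. By construction,
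$$\sum_j\epsilon_jH_j(x)=\mathrm E\Big[\sum_j\epsilon_jH_j(b)\mathbf 1\{\tau_j<x\}\,\Big|\,H,\epsilon\Big].$$

Conditionally on $H$ and $\tau$, order the indices by increasing $\tau_j$. For every $x$, the sum inside the expectation is then an initial partial sum of the conditionally independent, centered variables $\epsilon_jH_j(b)$. Jensen's inequality, followed by Doob's inequality given $(H,\tau)$, shows that
$$\Big\|\sup_x\Big|\sum_j\epsilon_jH_j(x)\Big|\Big\|_p\le\Big\|\sup_x\Big|\sum_j\epsilon_jH_j(b)\mathbf 1\{\tau_j<x\}\Big|\Big\|_p\le2\Big\|\sum_j\epsilon_jH_j(b)\Big\|_p.$$
Together with (5.4), this gives $\|M\|_p\le8\|\sum_j\epsilon_jH_j(b)\|_p$. The last sum has second moment $v$. Its fourth moment is at most $3v^2+\sum_j\mathrm E[H_j(b)^4]\le3v^2+\rho^2v$. ∎

## References

Bücher, A., Jennessen, T. (2022). Statistics for heteroscedastic time series extremes. arXiv:2204.09534. Published in *Bernoulli* 30(1), 2024.

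Drees, H. (2000). Weighted approximations of tail processes for β-mixing random variables. *Ann. Appl. Probab.* 10, 1274–1301.

Drees, H., Rootzén, H. (2010). Limit theorems for empirical processes of cluster functionals. *Ann. Statist.* 38, 2145–2186.

Drees, H., Rootzén, H. (2016). Correction note to "Limit theorems for empirical processes of cluster functionals". *Ann. Statist.* 44; arXiv:1510.09090.

Eberlein, E. (1984). Weak convergence of partial sums of absolutely regular sequences. *Statist. Probab. Lett.* 2, 291–293.

Einmahl, J.H.J., de Haan, L., Zhou, C. (2016). Statistics of heteroscedastic extremes. *J. R. Stat. Soc. Ser. B* 78, 31–51.

Jennessen, T., Bücher, A. (2024). Weighted weak convergence of the sequential tail empirical process for heteroscedastic time series with an application to extreme value index estimation. *Extremes* 27, 163–184.

Kulik, R., Soulier, P., Wintenberger, O. (2019). The tail empirical process of regularly varying functions of geometrically ergodic Markov chains. *Stochastic Process. Appl.* 129; arXiv:1511.04903.

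Marcus, M.B., Zinn, J. (1984). The bounded law of the iterated logarithm for the weighted empirical distribution process in the non-i.i.d. case. *Ann. Probab.* 12, 335–360.

Móricz, F. (1982). A general moment inequality for the maximum of partial sums of single series. *Acta Sci. Math. (Szeged)* 44, 67–75.

Pollard, D. (1990). *Empirical Processes: Theory and Applications*. IMS, Hayward.

Pyke, R., Shorack, G.R. (1968). Weak convergence of a two-sample empirical process and a new approach to Chernoff–Savage theorems. *Ann. Math. Statist.* 39, 755–771.

Shao, Q.-M., Yu, H. (1996). Weak convergence for weighted empirical processes of dependent sequences. *Ann. Probab.* 24, 2098–2127.

van der Vaart, A.W., Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
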